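# A Stability Threshold for Penalized Buckley–James GEE with Log-Concave Errors, Sharp for Clusters of Even Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** For clustered failure times under stratified sampling, Chen, Tang, Chiou and Chen (2025) select variables in the accelerated failure time model by alternating Buckley–James imputation with a SCAD-penalized generalized estimating equation (GEE). Their theory gives the oracle property one iteration at a time. We ask how far it extends when the iteration is continued indefinitely. We assume exchangeable errors with a smooth log-concave margin, a fixed number of bounded covariates with a common mean across cluster members, and censoring times that have a smooth bounded part and an atom at infinity. Let $\mu$ measure the largest fraction of information lost to censoring, and let $\kappa$ be the condition number of the limiting working correlation. If $\mu(1+\sqrt\kappa)^2/(4\sqrt\kappa)<1$, then from a root-$n$ consistent start the oracle property persists over all iterations. For clusters of even size with positive exchangeable correlation, this constant is sharp. Beyond it, take any true coefficient vector with at least two nonzero entries and any other vector. We construct covariates and censoring for which, with probability tending to one, the iterates settle at the other vector and select its support, from every start in a prescribed bounded set. The model and the working structure are correctly specified, and the overall censoring rate is arbitrarily small.

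*Keywords:* Buckley–James estimator, generalized estimating equation, missing information, oracle property, stratified sampling, working correlation.

## 1. Introduction

Cohort studies often record several failure times on one unit, such as two teeth of the same patient, and measure costly covariates only on a stratified sample of units. The semiparametric accelerated failure time (AFT) model suits such data because its coefficients act directly on the log failure time. It can be fitted by the Buckley–James (BJ) method [2], which replaces each censored response by an estimated conditional mean and then applies least squares. The imputed values depend on the coefficients, so the two operations are repeated and the last iterate is reported.

Ritov [15] and Lai and Ying [11] developed the local theory of the BJ equation, which rests on a nonsingular slope matrix. Jin et al. [9] showed that every fixed iterate from a suitable initial estimator is consistent and asymptotically normal. Chiou et al. [4] replaced the least-squares step by a generalized estimating equation (GEE) [13] and obtained the same conclusion for clustered data. Johnson et al. [10] studied penalized BJ equations. Chen et al. [3] combined sampling weights, GEE and the smoothly clipped absolute deviation (SCAD) penalty [7], and established the oracle property for each outer iteration. They also observed convergence throughout their simulations and described the estimator obtained at convergence. To our knowledge, none of this work identifies the levels of censoring and correlation at which the passage from fixed iterates to the limit is valid.

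For a true EM algorithm, the local rate of convergence is the fraction of missing information, which is below one [5]. Expectation-solution algorithms for estimating equations [6] have no such automatic guarantee. In the BJ–GEE iteration, each member of a cluster is imputed separately and the regression step then mixes the members. These two operations need not commute.

In this article, we quantify the effect under the conditions of Section 3.2, which include log-concave errors. A working matrix with condition number $\kappa$ multiplies the missing-information bound by at most
$$\Gamma(\kappa)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$
When the product is below one, the oracle property holds over all iterations from a root-$n$ consistent start. For even cluster sizes and positive exchangeable correlation, the factor cannot be reduced. Once the product exceeds one, the limiting estimating function can be made to approximate, up to scale, any smooth vector field that vanishes at the truth. If the truth has at least two nonzero coefficients, the algorithm can then be steered to any prescribed wrong answer.

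Two ingredients are classical. The matrix inequality behind $\Gamma$ is of Kantorovich type, and the resulting threshold has the form of Strang's criterion for a Jordan product to be positive definite [16]. The density argument for ridge functions is that of Leshno et al. [12]. Our contributions are the reduction of the BJ–GEE slope to this inequality, the realization theorem, and the analysis of the sample iteration over unboundedly many steps. The failure we find differs from the bias described by Pepe and Anderson [14], since here the limiting equation holds exactly at the true parameter.

Section 2 defines the estimating function. Section 3 states the results, Section 4 gives their practical implications, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. The weighted Buckley–James estimating function

The cohort consists of $n$ independent and identically distributed clusters of size $K\ge2$. We suppress the cluster index. Member $k$ has log failure time $T_k$, log censoring time $C_k\in(-\infty,\infty]$ and a $1\times p$ covariate vector $X_k$, where $p$ is fixed. Stacking the members gives the model
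$$T=X\beta_0+\varepsilon .$$
We observe $Y_k=\min(T_k,C_k)$ and $\Delta_k=I(T_k<C_k)$. We call the law of $(X,C)$ the *design*, and $c_k=C_k-X_k\beta_0$ the *residual censoring time*.

A sampled cluster has weight equal to the inverse sampling fraction of its stratum, and an unsampled cluster has weight zero. The weights sum to $n$. Let $\mathbb P_n$ denote the weighted average over clusters, and put $\bar X=\mathbb P_nX$.

For a trial value $b$, let $e_k(b)=Y_k-X_kb$. Let $\hat m_b$ be the mean residual life function of the weighted Kaplan–Meier estimator computed from the pooled pairs $(e_k(b),\Delta_k)$. The imputed residual is
$$\hat r_k(b)=e_k(b)+(1-\Delta_k)\,\hat m_b\{e_k(b)\}.$$
The working matrix $\hat\Omega(b)$ is either a fixed positive definite matrix or the exchangeable correlation matrix with parameter
$$\hat\alpha(b)=\frac{\mathbb P_n\sum_{k\ne l}\hat r_k(b)\hat r_l(b)}{(K-1)\,\mathbb P_n\sum_k\hat r_k(b)^2}.$$
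This is the moment estimator of [3], apart from a factor $1+O(n^{-1})$ that affects nothing below. Finally, define
$$\psi_n(b)=\mathbb P_n(X-\bar X)^\top\hat\Omega(b)^{-1}\hat r(b),\qquad H_n(b)=\mathbb P_n(X-\bar X)^\top\hat\Omega(b)^{-1}(X-\bar X).$$

## 3. Stability of the penalized iteration

### 3.1. The iteration

The SCAD penalty has $p_\lambda(0)=0$, derivative $\lambda$ on $(0,\lambda]$, and derivative $(a\lambda-t)_+/(a-1)$ at $t>\lambda$, where $a>2$. Put $\mathcal P(\beta)=\sum_jp_{\lambda_n}(|\beta_j|)$. Let $\partial\mathcal P(\beta)$ be the set of vectors $q$ with $q_j=p'_{\lambda_n}(|\beta_j|)\operatorname{sign}(\beta_j)$ when $\beta_j\neq0$, and $|q_j|\le\lambda_n$ when $\beta_j=0$. Throughout,
$$\lambda_n\to0,\qquad \sqrt n\,\lambda_n\to\infty .$$

Given $b$, the inner layer of the algorithm in [3] applies a majorization method [8], started at $b$, to the objective
$$\tfrac12(\beta-b)^\top H_n(b)(\beta-b)-\psi_n(b)^\top(\beta-b)+\mathcal P(\beta).$$
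We take the inner layer to be solved exactly. Thus an *update* of $b$ is any stationary point $b^+$ at which the objective is no larger than at $b$. With $z=b^+-b$, this means
$$\psi_n(b)-H_n(b)z\in\partial\mathcal P(b^+),\qquad \mathcal P(b^+)-\mathcal P(b)\le\psi_n(b)^\top z-\tfrac12z^\top H_n(b)z. \tag{1}$$
Every global minimizer qualifies. A *run* is a sequence $b^{(0)},b^{(1)},\dots$ of successive updates.

Because $\psi_n$ is discontinuous, we also allow a numerical error. Fix a sequence $\zeta_n=o(n^{-1/2})$. In each update, $\psi_n(b)$ may be replaced by any vector within $\zeta_n$ of it. An *approximate solution* of the penalized estimating equation is a point $b$ with $\operatorname{dist}\{\psi_n(b),\partial\mathcal P(b)\}\le\zeta_n$. The constant sequence at such a point is a run.

### 3.2. Conditions and the slope matrix

We write $\|\cdot\|$ for the Euclidean or operator norm, and use the following conditions.

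**C1.** The vector $\varepsilon$ is independent of $(X,C)$, is exchangeable, and has a joint density, mean zero and pairwise correlation $\rho$. Its marginal density $f$ is positive, infinitely differentiable and log-concave.

**C2.** The matrix $X$ is bounded, its rows have a common mean, and $\mathbb E(X-\mathbb EX)^\top(X-\mathbb EX)$ is positive definite.

**C3.** For some $t_0$, every $c_k$ lies in $[-t_0,t_0]\cup\{\infty\}$, and $\sum_k\Pr(c_k=\infty)>0$. The functions $G_k(t\mid X)=\Pr(c_k\ge t\mid X)$ are infinitely differentiable in $t$, with each derivative bounded uniformly in $X$.

**C4.** There are finitely many strata, which may depend on the outcomes. Sampling is without replacement within strata, and the sampling fractions have positive limits.

Condition C1 covers centered normal, logistic and Gumbel margins joined by Gaussian or Clayton copulas. Condition C3 says that a subject is either censored within a bounded window or followed until failure. It removes the need for a tail modification of the Kaplan–Meier estimator. Condition C4 includes the full cohort.

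Under these conditions $\psi_n$, $H_n$, $\hat\Omega$ and $\hat\alpha$ have smooth limits $\psi$, $H$, $\Omega$ and $\alpha$, with $\psi(\beta_0)=0$. Moreover $\sqrt n\,\psi_n(\beta_0)\to_dN(0,\Sigma)$; see Lemmas 1 and 2. Put
$$A=-\psi'(\beta_0),\qquad D=H(\beta_0),$$
and let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Omega(\beta_0)$. Near $\beta_0$, an unpenalized update multiplies the error by $I-D^{-1}A$.

Let $S$, $h$ and $m$ be the survival, hazard and mean residual life functions of $\varepsilon_k$, and define
$$w(t)=-S(t)m'(t),\qquad W=1-w .$$
By Lemma 1, $W$ is a continuous distribution function. For normal errors, $w(t)=S(t)\operatorname{Var}(\varepsilon_k\mid\varepsilon_k>t)/\operatorname{Var}(\varepsilon_k)$, the fraction of information lost by censoring at $t$. We measure the censoring in a design by
$$\mu=\int\{1-G_*(t)\}\,dW(t),\qquad G_*(t)=\operatorname*{ess\,inf}_X\ \min_kG_k(t\mid X).$$
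If every $c_k\ge c_0$, then $\mu\le w(c_0)\le S(c_0)<1$.

Our lower bounds concern the *exchangeable setting*. This means that $0<\rho<1$ and that the working matrix is exchangeable, with parameter either estimated by $\hat\alpha(b)$ or fixed at the true $\rho$. In this setting put
$$\kappa_\rho=\frac{1+(K-1)\rho}{1-\rho},\qquad \theta=\frac{\lfloor K/2\rfloor}{K},\qquad \Gamma_K=\frac12+\frac12\left\{1+\theta(1-\theta)\frac{(\kappa_\rho-1)^2}{\kappa_\rho}\right\}^{1/2}.$$
For even $K$, $\Gamma_K=\Gamma(\kappa_\rho)$.

**Theorem 1.**

1. *Under C1–C3, $|u^*(D-A)u|\le\mu\,\Gamma(\kappa)\,u^*Du$ for all $u\in\mathbb C^p$.*
2. *Assume C1 and the exchangeable setting, and let $c_0\in\mathbb R$. There is a sequence of designs with $p=1$, satisfying C2, C3 and $c_k>c_0$, along which $\kappa\to\kappa_\rho$ and $1-A/D\to w(c_0)\Gamma_K$.*

Under working independence $\Gamma(1)=1$, and the rate is bounded by the missing information, as for EM. Part 2 shows that a correctly specified correlation can push the rate above one. The slope $A$ is then negative.

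### 3.3. Asymptotic properties below the threshold

Let $\mathcal A$ be the support of $\beta_0$, assumed nonempty. The subscript $\mathcal A$ selects the corresponding subvector or principal submatrix.

**Theorem 2.** *Assume C1–C4 and $\mu\Gamma(\kappa)<1$, and let $b^{(0)}-\beta_0=O_p(n^{-1/2})$. Then $A_{\mathcal A}$ is nonsingular, and the following hold for all runs from $b^{(0)}$.*

1. *With probability tending to one, $b^{(\nu)}$ has support $\mathcal A$ for every $\nu\ge1$.*
2. *$\sup_\nu\|b^{(\nu)}-\beta_0\|=O_p(n^{-1/2})$.*
3. *For every sequence $\nu_n\to\infty$,*
$$\sqrt n\,(b^{(\nu_n)}-\beta_0)_{\mathcal A}\to_dN\big(0,\ A_{\mathcal A}^{-1}\Sigma_{\mathcal A}A_{\mathcal A}^{-\top}\big).$$

The limit law does not depend on the initial estimator, and no convexity of the inner problem is needed.

### 3.4. Asymptotic properties above the threshold

Above the threshold, the limiting estimating function is essentially arbitrary. For a closed ball $B$, write $\|v\|_{C^5(B)}$ for the largest norm on $B$ of the derivatives of $v$ of orders $0$ to $5$.

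**Theorem 3.** *Assume C1, the exchangeable setting, and $w(c_0)\Gamma_K>1$. Let $\beta_0\in\mathbb R^p$, let $B\subset\mathbb R^p$ be a closed ball centered at $0$, and let $\delta^*\in B\setminus\{0\}$ and $\tau>0$. Let $v:\mathbb R^p\to\mathbb R^p$ be smooth with $v(0)=0$. For every sufficiently large $R$, there are a constant $\eta>0$ and a design satisfying C2 and C3 with the following properties.*

1. *The function $\eta^{-1}\psi(\beta_0+\cdot)-v$ has $C^5(B)$ norm at most $\tau$. It vanishes at $\delta^*$, and its derivatives of orders $0$ to $4$ vanish at $0$.*
2. *$\|\eta^{-1}H(\beta_0+\delta)-RI\|\le\tau$ and $|\alpha(\beta_0+\delta)-\rho|\le\tau$ for $\delta\in B$.*
3. *Every $c_k$ exceeds $c_0$, and the overall censoring rate is at most $\tau$.*
4. *Under C4, $\Sigma$ is positive definite and a root-$n$ consistent estimator of $\beta_0$ exists.*

A suitable choice of $v$ gives the main result.

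**Theorem 4.** *Assume C1, the exchangeable setting, and $w(c_0)\Gamma_K>1$. Let $\beta_0$ have at least two nonzero entries. Let $\beta^*\ne\beta_0$ be arbitrary, let $B_0\subset\mathbb R^p$ be bounded, and let $\tau_0>0$. There is a design satisfying C2 and C3, with every $c_k>c_0$, overall censoring rate at most $\tau_0$, and $|\alpha(\beta_0)-\rho|\le\tau_0$, for which the following hold under C4.*

1. *If $\nu_n/n\to\infty$, then, uniformly over all runs started in $B_0$,*
$$\sup_{\nu\ge\nu_n}\|b^{(\nu)}-\beta^*\|=O_p(n^{-1/2}).$$
*With probability tending to one, all these iterates have the support of $\beta^*$.*
2. *All approximate solutions in $B_0$ are uniformly within $O_p(n^{-1/2})$ of $\beta^*$.*
3. *Root-$n$ consistent initial estimators exist. From any of them, each fixed iterate $b^{(\nu)}$, $\nu\ge1$, is root-$n$ consistent and has support $\mathcal A$ with probability tending to one. If working independence is used instead, all conclusions of Theorem 2 hold.*

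For example, take $\beta_0=(1,1,0,0)^\top$ and $\beta^*=(0,0,1,1)^\top$. Started at the truth itself, the algorithm selects the correct model at every fixed step and eventually selects its complement. Part 2 shows that a better solver cannot help: with probability tending to one, the equation has no approximate solution in a fixed neighborhood of $\beta_0$.

This is compatible with the one-step oracle property in [3]. It shows that any corresponding statement about the converged estimator needs a further hypothesis. Every number in $(0,1)$ equals $w(c_0)$ for some $c_0$, and the design has $\mu\le w(c_0)$. Hence, for even $K$, the constant $1$ in the hypothesis of Theorem 2 cannot be increased.

## 4. Practical implications

### 4.1. Correlation parameter

The stability condition is equivalent to
$$\kappa<\kappa^*=\left(\frac{1+\sqrt{1-\mu}}{1-\sqrt{1-\mu}}\right)^2 .$$
For an exchangeable working correlation $\alpha\geq0$, it reads $\alpha<\alpha^*=(\kappa^*-1)/(\kappa^*+K-1)$. Fixing the working correlation below $\alpha^*$ places the procedure under Theorem 2, whatever the true correlation. Table 1 evaluates these formulas for normal errors.

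**Table 1.** Thresholds for normal errors. Here $S(c_0)$ bounds every subject's censoring probability given $(X,C)$, and $\mu=w(c_0)$.

| $S(c_0)$ | $\mu$ | $\kappa^*$ | $\alpha^*$, $K=2$ | $\alpha^*$, $K=10$ | $\alpha^*$, $K=50$ |
|---|---|---|---|---|---|
| 0.50 | 0.182 | 399 | 0.995 | 0.975 | 0.888 |
| 0.80 | 0.466 | 41.2 | 0.953 | 0.801 | 0.446 |
| 0.90 | 0.641 | 15.9 | 0.882 | 0.599 | 0.230 |
| 0.99 | 0.927 | 3.02 | 0.503 | 0.168 | 0.039 |

The restriction is mild for pairs with moderate censoring. It becomes severe for large clusters with heavily censored subgroups. By Theorem 4, a low overall censoring rate gives no protection.

### 4.2. Stopping rule

From a root-$n$ consistent start, the first step has size $O_p(n^{-1/2})$. With a fixed stopping tolerance and large $n$, the algorithm therefore stops after one step and returns a one-step estimator. Solving the equation to below the level of sampling error requires a tolerance of order $o(n^{-1/2})$. In the design of Theorem 4, inequalities (A.7) and (A.8) show that such a rule can stop only within $O_p(n^{-1/2})$ of $\beta^*$.

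## 5. Discussion

Under C1–C4, the product $\mu\Gamma(\kappa)$ determines, for even cluster sizes, how far the oracle property can be guaranteed beyond a fixed number of iterations. We have not decided the boundary case $\mu\Gamma(\kappa)=1$. For odd $K$, Theorems 3 and 4 need $w(c_0)\Gamma_K>1$, where $\theta(1-\theta)=(1-K^{-2})/4$. This leaves a small gap between the two thresholds.

The lower bounds are worst-case and asymptotic. Their designs use rare exposures and covariate-dependent censoring, and the design in Theorem 4 is tuned so that $A=0$. The sample sizes at which the limiting behavior appears may be very large. We do not claim that failure is typical, or that it occurs in the simulations or the dental study of [3].

## Appendix

Write $\delta=b-\beta_0$, and let $b$ range over a fixed closed ball containing $\beta_0$. Choose $t_1>t_0+\sup|X_k\delta|$, so that all censored residuals lie in $(-t_1,t_1)$. The pooled at-risk function and the pooled hazard are
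$$y(b,t)=\sum_k\mathbb E\,S(t+X_k\delta)G_k(t+X_k\delta\mid X),\qquad h_b(t)=\frac{\sum_k\mathbb E\,f(t+X_k\delta)G_k(t+X_k\delta\mid X)}{y(b,t)}.$$
There is no censoring beyond $t_1$. Hence, for $t\le t_1$, the mean residual life associated with $h_b$ is
$$m_b(t)=\int_t^{t_1}e^{-\int_t^sh_b}\,ds+e^{-\int_t^{t_1}h_b}\ \frac{\sum_k\mathbb E\{e_k(b)-t_1\}_+}{y(b,t_1)}. \tag{A.1}$$
Define $r$, $\alpha$, $\Omega$, $\psi$ and $H$ by the formulas of Section 2, with $m_b$ and $\mathbb E$ in place of $\hat m_b$ and $\mathbb P_n$. Put $Z=\Omega(\beta_0)^{-1}(X-\mathbb EX)$, with rows $Z_k$. For a quantity $g_k$ attached to each member, its at-risk mean is
$$\bar g(t)=\frac{\sum_k\mathbb E\,g_kI(c_k\ge t)}{\sum_k\Pr(c_k\ge t)} .$$

**Lemma 1.** *Under C1–C3, $W$ is a continuous distribution function, $\psi$, $H$ and $\Omega$ are smooth, and*
$$\mathbb E\{r_k(b)\mid X,C\}=-X_k\delta+S(c_k)\{m_b(c_k-X_k\delta)-m(c_k)\}, \tag{A.2}$$
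*where the last term is zero if $c_k=\infty$. Moreover $\psi(\beta_0)=0$ and*
$$A=\int\sum_k\mathbb E\big[Z_k^\top\{X_k-\bar X(t)\}I(c_k\ge t)\big]\,dW(t). \tag{A.3}$$

Formula (A.3) is the slope matrix of [11] and [3] in the present notation. We derive it for completeness.

**Lemma 2.** *Under C1–C4, uniformly in $b$, we have $H_n(b)-H(b)=o_p(1)$ and $\psi_n(b)-\psi(b)=O_p(n^{-1/2})$. For every sequence $d_n\to0$,*
$$\sup_{\|\delta\|\le d_n}\|\psi_n(b)-\psi(b)-\psi_n(\beta_0)\|=o_p(n^{-1/2}).$$
*Also $\sqrt n\,\psi_n(\beta_0)\to_dN(0,\Sigma)$ with $\Sigma\succeq\operatorname{Var}(\varphi)$, where, for some function $\varphi_0$,*
$$\varphi=Z^\top r(\beta_0)+\sum_k\varphi_0\{e_k(\beta_0),\Delta_k\}.$$

**Lemma 3.** *Let $\beta^\circ\in\mathbb R^p$, and let $\beta^\circ_{\min}$ be its smallest nonzero absolute entry, or $\infty$ if there is none. Let $H$ be symmetric with eigenvalues in $[l_1,l_2]\subset(0,\infty)$. Suppose that $q=H(L-\beta)\in\partial\mathcal P(\beta)$ and $\|L-\beta^\circ\|\le\beta^\circ_{\min}/2$. For all sufficiently small $\lambda_n$, the vector $q$ vanishes on the support of $\beta^\circ$, and*
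$$\|\beta-\beta^\circ\|\le(l_2/l_1)^{1/2}\|L-\beta^\circ\|.$$
*If also $\|L-\beta^\circ\|/\lambda_n$ is below a constant depending only on $l_1$ and $l_2$, then $\beta$ and $\beta^\circ$ have the same support.*

The last lemma concerns the exchangeable setting. Let $\Omega_0$ be the true correlation matrix. A *type* is a pair $(x,c)\in\mathbb R^{K\times p}\times(c_0,\infty]^K$. Attach to it
$$H_{x,c}=x^\top\Omega_0^{-1}x,\qquad v_{x,c}(\delta)=x^\top\Omega_0^{-1}\{-x\delta+g(\delta)\},\qquad g_k(\delta)=S(c_k)\{m(c_k-x_k\delta)-m(c_k)\},$$
with $g_k=0$ if $c_k=\infty$. Call a finite measure $Q$ on types *admissible* if

- $x$ takes finitely many values;
- $Q$ is invariant under permutations of the members;
- given $x$, the finite part of each $c_k$ has a smooth density with compact support in $(c_0,\infty)$.

Let $H_Q$ and $v_Q$ be the integrals of $H_{x,c}$ and $v_{x,c}$ under $Q$. Any finite nonnegative combination of types can be made admissible by averaging over permutations and spreading each finite $c_k$ over a short interval. This preserves $H_Q$ and changes $v_Q$ arbitrarily little in $C^5(B)$.

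For small $\eta>0$, let $\mathcal D(\eta,Q)$ be the design in which $(X,c)$ has law $\eta Q$ plus an atom that carries the remaining mass at $X=0$, $c=(\infty,\dots,\infty)$. It satisfies C3, and it satisfies C2 when $H_Q$ is positive definite.

**Lemma 4.** *Assume C1 and the exchangeable setting.*

1. *Let $Q=\sum_i\pi_iQ_i$ be a convex combination of fixed admissible measures. Under $\mathcal D(\eta,Q)$, the functions $\eta^{-1}\psi(b)$, $\eta^{-1}H(b)$ and $\alpha(b)$ extend smoothly in $(b,\eta,\pi)$ to $\eta=0$. There they equal $v_Q(\delta)$, $H_Q$ and $\rho$.*
2. *Let $\Pi$ be the projection onto the first $\lfloor K/2\rfloor$ coordinates. There is $x^\circ\in\mathbb R^K$ with $x^{\circ\top}\Omega_0^{-1}x^\circ=1$ and $x^{\circ\top}\Omega_0^{-1}\Pi x^\circ=\Gamma_K$.*

### Proof of Lemma 1

Log-concavity gives exponentially decaying tails, a nondecreasing $h$ and a nonincreasing $m$. From $m'=hm-1$ we obtain
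$$w=S-fm,\qquad w'=-Smh'\le0 .$$
Since $0\le w\le S$ and $f(t)m(t)\to0$ as $t\to-\infty$, the function $w$ decreases from $1$ to $0$.

By C3, $y$ is positive and $h_b(t)$ is smooth in $(b,t)$. Also
$$\mathbb E\{e_k(b)-t_1\}_+=\mathbb E\,I(c_k=\infty)(Sm)(t_1+X_k\delta).$$
So $m_b(t)$ is smooth by (A.1), and the moments of $r(b)$ are smooth because $\Delta_k$ does not depend on $b$. On the event $c_k=\infty$, the joint density of $\varepsilon$ ensures that $\sum_lr_l$ and $r_k-r_l$, $l\neq k$, are almost surely nonzero. Thus $-1/(K-1)<\alpha(b)<1$, and $\Omega$, $H$ and $\psi$ are smooth.

Formula (A.2) follows from $\mathbb E\min(\varepsilon_k,c)=-S(c)m(c)$. Since $m_{\beta_0}=m$, it vanishes at $b=\beta_0$.

Now differentiate at $\beta_0$ in a direction $u$. Denote the derivative by a dot and put $g_k=X_ku$. The hazard $h_b(t)$ is a weighted average of the values $h(t+X_k\delta)$, so $\dot h=h'\bar g$. Differentiating $m_b'=h_bm_b-1$ gives
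$$(S\dot m)'=Sm\dot h=\bar g\,W'.$$
Likewise $m_b(t_1)$ is a weighted average of the values $m(t_1+X_k\delta)$, so $S(t_1)\dot m(t_1)=-w(t_1)\bar g(t_1)$. Because $\bar g$ is constant beyond $t_1$, we obtain $S(t)\dot m(t)=-\int_t^\infty\bar g\,dW$. The derivative of (A.2) is therefore
$$-W(c_k)g_k-\int_{c_k}^\infty\bar g\,dW=-\int\big[\{g_k-\bar g(t)\}I(c_k\ge t)+\bar g(t)\big]\,dW(t).$$
The derivative of $\Omega$ does not contribute to $A$, because (A.2) vanishes at $\beta_0$. Multiplying by $Z_k^\top$, summing, and using $\mathbb EZ_k=0$ gives (A.3). ∎

### Proof of Lemma 2

We use the following result of Breslow and Wellner [1, Section 4]. Under C4, on any Donsker class, $\sqrt n(\mathbb P_n-\mathbb E)$ converges weakly to the usual Brownian bridge plus an independent linear combination of within-stratum Brownian bridges. In particular, it is bounded in probability and asymptotically equicontinuous in $L_2$.

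The indicators of the events $\{e_k(b)\ge t\}$ and $\{e_k(b)>t\}$ form a VC class. A function $\phi\{e_k(b)\}$, with $\phi$ bounded in supremum and total variation, lies in a fixed multiple of the closed symmetric convex hull of that class. The same holds for products of two such functions, using intersections of the events. These classes remain Donsker after multiplication by a fixed square-integrable function [17, Theorems 2.5.2, 2.6.7 and 2.10.3]. Every class below is a finite sum of such classes, with bounded coefficients, and of the Lipschitz family $\{e_k(b)-t_1\}_+$.

Call a process indexed by $s$ in a compact set *asymptotically linear* if it differs from its limit by $(\mathbb P_n-\mathbb E)\phi_s+o_p(n^{-1/2})$ uniformly in $s$, where $\{\phi_s\}$ is Donsker and $L_2$-continuous in $s$. Smooth functions of finitely many such processes are again asymptotically linear.

For $|t|\le t_1$, put
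$$y_n(b,t)=\mathbb P_n\sum_kI\{e_k(b)\ge t\},\qquad N_n(b,t)=\mathbb P_n\sum_k\Delta_kI\{-t_1<e_k(b)\le t\},$$
with limits $y$ and $N$. Both are asymptotically linear, since $e_k(b)$ has no atoms, and $y$ is bounded away from zero. With integrals over $(-t_1,t]$,
$$\int\frac{dN_n}{y_n}-\int\frac{dN}{y}=\int\frac{d(N_n-N)}{y}+\int\Big(\frac1{y_n}-\frac1y\Big)dN+\int\Big(\frac1{y_n}-\frac1y\Big)d(N_n-N).$$
The second term equals $-\int(y_n-y)y^{-2}dN+O_p(n^{-1})$. The integrand in the third has bounded variation and tends uniformly to zero, so that term is $o_p(n^{-1/2})$ by equicontinuity.

Equicontinuity also shows that the largest jump of $N_n$ is $o_p(n^{-1/2})$. The logarithm of the Kaplan–Meier product over $(-t_1,t]$ is consequently $-\int dN_n/y_n+o_p(n^{-1/2})$.

Beyond $t_1$, the conditional Kaplan–Meier law is the weighted empirical law. So the empirical version of (A.1) holds, and $\hat m_b(t)$ is asymptotically linear. Its influence function is a sum over members of a function of $(e_k(b),\Delta_k)$. The function $t+\hat m_b(t)$ is a conditional mean and hence nondecreasing. Thus $\hat m_b$ has uniformly bounded variation on $[-t_1,t_1]$ with probability tending to one.

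The statistics $\psi_n$, $H_n$ and $\hat\alpha$ are smooth functions of weighted moments of degree at most two in $X$ and $\hat r(b)$. For such a moment, write $\hat\phi_b$ and $\phi_b$ for the integrands formed with $\hat m_b$ and $m_b$. Then
$$\mathbb P_n\hat\phi_b-\mathbb E\phi_b=(\mathbb P_n-\mathbb E)\phi_b+\mathbb E(\hat\phi_b-\phi_b)+(\mathbb P_n-\mathbb E)(\hat\phi_b-\phi_b),$$
where $\hat m_b$ is held fixed under $\mathbb E$. The last term is $o_p(n^{-1/2})$ by equicontinuity. Up to $O_p(n^{-1})$, the middle term is an integral of $\hat m_b-m_b$ against a nonrandom finite signed measure. Its influence function lies in the same convex hull and is continuous in $b$ by dominated convergence.

Hence $\psi_n$ and $H_n$ are asymptotically linear, which gives the uniform statements and the normal limit. At $\beta_0$, estimation of $\mathbb EX$ and $\alpha$ contributes nothing, because $\mathbb E\{r(\beta_0)\mid X\}=0$. This gives the form of $\varphi$. The within-stratum bridges only add variance, so $\Sigma\succeq\operatorname{Var}(\varphi)$. ∎

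### Proof of Lemma 3

Since $\|q\|\le\sqrt p\,\lambda_n$, we have $\|\beta-L\|\le\sqrt p\,\lambda_n/l_1$. For small $\lambda_n$, it follows that $|\beta_j|>a\lambda_n$, and hence $q_j=0$, on the support of $\beta^\circ$. Off that support, $\beta_jq_j\ge0$. Thus $(\beta-\beta^\circ)^\top H(L-\beta)\ge0$, which is
$$(\beta-\beta^\circ)^\top H(\beta-\beta^\circ)\le(\beta-\beta^\circ)^\top H(L-\beta^\circ).$$
The Cauchy–Schwarz inequality gives the stated bound.

Under the last hypothesis, both $\|\beta-\beta^\circ\|$ and $\|q\|\le l_2\|L-\beta\|$ are below $\lambda_n$. A nonzero $\beta_j$ off the support of $\beta^\circ$ would then have $|\beta_j|<\lambda_n$. This forces $|q_j|=\lambda_n$, a contradiction. ∎

### Proof of Lemma 4

Every expectation under $\mathcal D(\eta,Q)$ is affine in the numbers $\eta\pi_i$. At $\eta=0$ we have $y(b,t)=KS(t)>0$. So $m_b$ and $\alpha(b)$ are smooth near $\eta=0$, where they equal $m$ and $\rho$. By (A.2), the atom at $X=0$ contributes nothing to $\psi$. Therefore
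$$\eta^{-1}\psi(b)=\int(x-\mathbb EX)^\top\Omega(b)^{-1}\mathbb E\{r(b)\mid x,c\}\,dQ,\qquad \mathbb EX=\eta\int x\,dQ,$$
and
$$\eta^{-1}H(b)=\int x^\top\Omega(b)^{-1}x\,dQ-\eta\Big(\int x\,dQ\Big)^{\!\top}\Omega(b)^{-1}\Big(\int x\,dQ\Big).$$
Part 1 follows.

For part 2, the span of $\mathbf 1$ and $\Pi\mathbf 1$ is invariant under $\Omega_0$ and $\Pi$. Take an orthonormal basis of it whose first vector is $K^{-1/2}\mathbf 1$. In this basis $\Omega_0$ is proportional to $\operatorname{diag}(\kappa_\rho,1)$. The matrix $\Pi$ has diagonal entries $\theta$ and $1-\theta$, and off-diagonal entries $\pm\sqrt{\theta(1-\theta)}$.

The symmetric part of $\Omega_0^{-1/2}\Pi\,\Omega_0^{1/2}$ has the same diagonal, and its off-diagonal entries are multiplied by $(\kappa_\rho+1)/(2\sqrt{\kappa_\rho})$. Its largest eigenvalue is $\Gamma_K$. Take $x^\circ=\Omega_0^{1/2}z$, where $z$ is a corresponding unit eigenvector. ∎

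### Proof of Theorem 1

Consider the Hilbert space of square-integrable $\mathbb C^K$-valued functions $g$ of $X$ with $\sum_k\mathbb Eg_k=0$, under the inner product $\langle g,g'\rangle=\mathbb E\,g^*g'$. Let $\mathfrak a$ be the Hermitian form determined by
$$\mathfrak a(g,g)=\int\sum_k\mathbb E\,|g_k-\bar g(t)|^2I(c_k\ge t)\,dW(t).$$
The integrand equals $\min_{s\in\mathbb C}\sum_k\mathbb E\,|g_k-s|^2G_k(t\mid X)$. It therefore lies between $G_*(t)\langle g,g\rangle$ and $\langle g,g\rangle$. It follows that $\mathfrak a(g,g')=\langle g,(I-\mathcal N)g'\rangle$ for a self-adjoint operator with $0\preceq\mathcal N\preceq\mu I$.

Put $x=(X-\mathbb EX)u$ and $z=\Omega(\beta_0)^{-1}x$. Both belong to the space, and $u^*Du=\langle z,x\rangle$. The rows of $X$ have a common mean, so (A.3) gives $u^*Au=\mathfrak a(z,x)$. Since $\|\mathcal N-(\mu/2)I\|\le\mu/2$,
$$|u^*(D-A)u|=|\langle z,\mathcal Nx\rangle|\le\frac\mu2\big\{\langle z,x\rangle+\|z\|\,\|x\|\big\}.$$
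Let $l_1\le l_2$ be the extreme eigenvalues of $V=\Omega(\beta_0)^{-1}$. From $(V-l_1I)(l_2I-V)\succeq0$ we get
$$2\sqrt{l_1l_2}\,\|z\|\,\|x\|\le\|z\|^2+l_1l_2\|x\|^2\le(l_1+l_2)\langle z,x\rangle .$$
Part 1 follows, because $\tfrac12\{1+(\kappa+1)/(2\sqrt\kappa)\}=\Gamma(\kappa)$.

For part 2, take the type with covariate $x^\circ$ in which the first $\lfloor K/2\rfloor$ members have residual censoring time $c>c_0$ and the others are uncensored. Its matrix $H_{x,c}$ equals $1$, and its function $v_{x,c}$ has derivative $w(c)\Gamma_K-1$ at $0$. Make it admissible and apply Lemma 4. Then let $\eta\to0$, let the spreading interval shrink, and let $c\downarrow c_0$. ∎

### Proof of Theorem 2

By Theorem 1, applied to vectors supported on $\mathcal A$, the matrix $J=I-D_{\mathcal A}^{-1}A_{\mathcal A}$ has spectral radius below one. Hence $A_{\mathcal A}$ is nonsingular, and $J$ has norm $\varrho<1$ for some vector norm $\|\cdot\|_*$. Put
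$$\tilde\beta=\beta_{0,\mathcal A}+A_{\mathcal A}^{-1}\psi_{n,\mathcal A}(\beta_0).$$

Fix $M$. Uniformly over $\|b-\beta_0\|\le Mn^{-1/2}$, Lemma 2 gives
$$\psi_n(b)=\psi_n(\beta_0)-A(b-\beta_0)+o_p(n^{-1/2}),\qquad H_n(b)=D+o_p(1).$$
The permitted numerical error is absorbed in the first remainder. Thus $L=b+H_n(b)^{-1}\psi_n(b)$ is within $O_p(n^{-1/2})=o_p(\lambda_n)$ of $\beta_0$.

By (1) and Lemma 3, with probability tending to one, every update $b^+$ has support $\mathcal A$ and has no penalty term in its $\mathcal A$-equations. Also $b^+-\beta_0=O_p(n^{-1/2})$. This step does not use the threshold condition, and by induction it applies to every fixed iterate.

If $b$ also has support $\mathcal A$, the $\mathcal A$-equations give
$$b^+_{\mathcal A}-\tilde\beta=J(b_{\mathcal A}-\tilde\beta)+o_p(n^{-1/2}), \tag{A.4}$$
uniformly in $b$. For large $M_1$, both $b^{(1)}_{\mathcal A}$ and $\beta_{0,\mathcal A}$ lie in the $\|\cdot\|_*$-ball of radius $M_1n^{-1/2}$ about $\tilde\beta$, with probability as close to one as desired. By (A.4), updates preserve this ball with probability tending to one. On these events, uniformly in $\nu\ge1$,
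$$\|b^{(\nu)}_{\mathcal A}-\tilde\beta\|_*\le\varrho^{\nu-1}M_1n^{-1/2}+o_p(n^{-1/2}).$$
The three assertions follow from this bound and Lemma 2. ∎

### Proof of Theorem 3

Let $\mathcal V$ be the space of $C^5$ maps $B\to\mathbb R^p$ that vanish at $0$. Let $\mathcal C$ be the closed convex cone generated by the pairs $(H_{x,c},v_{x,c})$. Each element of $\mathcal C$ is a limit of pairs $(H_Q,v_Q)$ with $Q$ admissible.

*Step 1: linear fields of both signs.* Choose $c>c_0$ with $k_0=w(c)\Gamma_K-1>0$, and let $u\in\mathbb R^p$. The uncensored type with $x=x^\circ u^\top$ gives $(uu^\top,-uu^\top\delta)\in\mathcal C$.

Next take $x=s\,x^\circ u^\top$ and censor the first $\lfloor K/2\rfloor$ members at $c$. Dividing the resulting pair by $s^2$ and letting $s\to0$ gives $(uu^\top,k_0uu^\top\delta)\in\mathcal C$. Consequently, for every positive semidefinite $M$,
$$(M,0)\in\mathcal C,\qquad (M/k_0,\ M\delta)\in\mathcal C. \tag{A.5}$$
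This is where the threshold is used.

*Step 2: density.* Let $\mathcal V_0$ be the convex cone of maps that occur as the second component of an element of $\mathcal C$. By (A.5), each $\tilde v\in\mathcal V_0$ satisfies $(RI,\tilde v)\in\mathcal C$ for all large $R$.

Let $u,z\in\mathbb R^p$ and $c>c_0$. Since $\rho\ne0$, the off-diagonal entries of $\Omega_0^{-1}$ are nonzero. We can therefore choose $x$ with first row $u^\top$ such that $\Omega_0^{-1}x$ has first row $z^\top$. Censor only the first member, at $c$. The resulting field is
$$-H_{x,c}\,\delta+z\,S(c)\{m(c-u^\top\delta)-m(c)\}.$$
By (A.5), the linear term can be cancelled. As $z$ is arbitrary, $\mathcal V_0$ contains the linear span of the maps $z\{m(c-u^\top\delta)-m(c)\}$.

Replace $u$ by $su$ and differentiate $j\ge1$ times at $s=0$. This shows that the closure of the span contains $z\,m^{(j)}(c)(u^\top\delta)^j$. For each $j$, there is some $c>c_0$ with $m^{(j)}(c)\ne0$. Otherwise $m$ would be a bounded polynomial on $(c_0,\infty)$, hence constant, contradicting $w(c_0)>0$. Powers of linear forms span the homogeneous polynomials, and polynomial maps vanishing at $0$ are dense in $\mathcal V$. So $\mathcal V_0$ is dense in $\mathcal V$.

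*Step 3: exact interpolation.* Let $\ell:\mathcal V\to\mathbb R^N$ list the distinct partial derivatives of orders $1$ to $4$ at $0$ and the value at $\delta^*$. This map is continuous, linear and onto. By density, we can choose $v_0,\dots,v_N\in\mathcal V_0$ within $\tau/2$ of $v$ such that $\ell(v)$ is interior to the simplex with vertices $\ell(v_i)$.

For every large $R$, all pairs $(RI,v_i)$ lie in $\mathcal C$. Choose admissible $Q_i$ with $(H_{Q_i},v_{Q_i})$ close to $(RI,v_i)$. Add to every $Q_i$ the same small admissible measure on uncensored types. Choose its covariate matrices to be nonzero, to differ from all others in use, and to have no common nonzero null vector. If the approximations are close enough, then
$$\|v_{Q_i}-v\|_{C^5(B)}<\tau,\qquad \|H_{Q_i}-RI\|<\tau,$$
and $\ell(v)$ is interior to the simplex with vertices $\ell(v_{Q_i})$.

Consider the designs $\mathcal D(\eta,\sum_i\pi_iQ_i)$. By Lemma 4, $\ell\{\eta^{-1}\psi(\beta_0+\cdot)\}$ is smooth in $(\eta,\pi)$. At $\eta=0$, it maps the simplex of weights $\pi$ affinely and bijectively onto a simplex with $\ell(v)$ in its interior. The implicit function theorem gives weights $\pi(\eta)$ at which it equals $\ell(v)$, for all small $\eta>0$. Parts 1–3 then follow from Lemma 4 by taking $\eta$ small.

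For part 4, suppose that $u^\top\varphi$ is almost surely constant. Compare the uncensored clusters having $X=0$ with the added uncensored clusters having $X=x$. In both groups $e(\beta_0)=r(\beta_0)=\varepsilon$ and $\Delta_k=1$. Subtraction gives $(xu)^\top\Omega(\beta_0)^{-1}\varepsilon=0$ almost surely. Hence $xu=0$ for every added $x$, so $u=0$. By Lemma 2, $\Sigma$ is positive definite. Weighted least squares on the added clusters alone is root-$n$ consistent. ∎

### Proof of Theorem 4

*Step 1: the vector field.* Put $\delta^*=\beta^*-\beta_0$. Choose a symmetric $M$ with $I/2\preceq M\preceq3I/2$ such that $u=M\delta^*$ has $u_{\mathcal A}\ne0$. If $\delta^*_{\mathcal A}\ne0$, take $M=I$. Otherwise take $M=I+(\mathbf e\,\delta^{*\top}+\delta^*\mathbf e^\top)/(2\|\delta^*\|)$, where $\mathbf e$ is a coordinate vector with index in $\mathcal A$. Since $|\mathcal A|\ge2$, there is a unit vector $u_\perp$ supported on $\mathcal A$ and orthogonal to $u$.

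Let $\chi$ be smooth, concave and nondecreasing on $[0,\infty)$, with $\chi(t)=t$ near $0$ and $\chi=1$ on $[2,\infty)$. Choose $\sigma\in(0,1)$ with
$$16\sigma\le\|u_{\mathcal A}\|,\qquad 4\sigma<\|\delta^*\|,\qquad 4\sigma<\min_{j\in\mathcal A}|\beta_{0j}|.$$
Define
$$\Phi_0(\delta)=\tfrac12\delta^\top M\delta-u^\top\delta,\qquad \iota=\frac{\Phi_0^2+\|\delta\|^4}{\sigma^4},\qquad \Phi=\Phi_0\,\chi(\iota),\qquad v=-\nabla\Phi .$$
For $\|\delta\|\ge2\sigma$ we have $\Phi=\Phi_0$ and $v=-M(\delta-\delta^*)$. In general,
$$v=\vartheta\,(u-M\delta)-4\sigma^{-4}\Phi_0\,\chi'(\iota)\|\delta\|^2\delta,\qquad \vartheta=\chi(\iota)+2\sigma^{-4}\Phi_0^2\,\chi'(\iota).$$
In particular $v(0)=0$. Concavity gives $\iota\chi'(\iota)\le\chi(\iota)\le\vartheta$. Together with $2|\Phi_0|\,\|\delta\|^2\le\sigma^4\iota$, this yields $\|v-\vartheta u\|\le4\vartheta\|\delta\|$.

For $\|\delta\|\le2\sigma$, concavity also gives $\vartheta\ge\|\delta\|^4/(16\sigma^4)$, and the choice of $\sigma$ gives $\|v_{\mathcal A}\|\ge\vartheta\|u_{\mathcal A}\|/2$. So there is $k_1>0$ with
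$$\|v_{\mathcal A}\|\ge k_1\|\delta\|^4,\qquad |u_\perp^\top v|\le k_1^{-1}\|\delta\|\,\|v_{\mathcal A}\|\qquad(\|\delta\|\le2\sigma). \tag{A.6}$$
Near $0$, therefore, $v$ points almost exactly along $u$. It cannot cancel sampling noise in the direction $u_\perp$.

*Step 2: the design.* Let $B^*$ be the closed ball about $\delta^*$ of radius $r_0=\min(\sigma,\beta^*_{\min}/4)$. It is disjoint from $\{\|\delta\|\le2\sigma\}$. The level set
$$\mathcal K=\Big\{\delta:\ \Phi(\delta)\le1+\sup_{b\in B_0}\Phi(b-\beta_0)\Big\}$$
is compact. Let $B$ be a closed ball centered at $0$ that contains $B^*$ and all points within distance $1$ of $\mathcal K$.

Apply Theorem 3 with
$$\tau\le\min\{\tau_0,\ 1/24,\ r_0/200,\ k_1/(200\sigma)\},$$
and with $R$ so large that
$$R\ge6,\qquad R\ge8\sup\|\nabla^2\Phi\|,\qquad R\sigma\ge2\big(\sup_B\|v\|+1\big).$$

Write $\tilde H=\eta^{-1}H_n(b)$ and $\xi=\eta^{-1}\psi_n(\beta_0)$. Let $\tilde\psi$ be $\eta^{-1}\psi_n(b)$, including any permitted numerical error, and define $\mathcal E$ by
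$$\tilde\psi=v(\delta)+\xi+\mathcal E .$$
The deterministic part of $\mathcal E$ is $\eta^{-1}\psi-v$. Its norm on $B$ is at most $\tau\min(1,\|\delta\|^5)$, by Theorem 3 and Taylor's formula. By Lemma 2, the rest of $\mathcal E$ is $O_p(n^{-1/2})$ on $B$, and is $o_p(n^{-1/2})$ on shrinking neighborhoods of $0$.

With probability tending to one, $\|\tilde H-RI\|\le2\tau$ throughout $B$. By (1), the step $z=b^+-b$ satisfies $\tilde Hz=\tilde\psi-q/\eta$ with $\|q\|\le\sqrt p\,\lambda_n$. Hence $\|z\|\le\sigma$. If $\|\delta\|\le2\sigma$, the $\mathcal A$-coordinates of $b^+$ exceed $\sigma$ in absolute value. Then $q_{\mathcal A}=0$, and so $\|\tilde Hz\|\ge\|\tilde\psi_{\mathcal A}\|$.

*Step 3: steps dominate errors.* We claim that, for small enough $k_2>0$ and all large $n$, the following holds with probability as close to one as desired:
$$\|\tilde Hz\|\ge k_2n^{-1/2}\quad\text{and}\quad\|\mathcal E\|\le\|\tilde Hz\|/32\qquad\text{for all }\delta\in B\setminus B^*. \tag{A.7}$$
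There are three regions.

(i) Suppose $\|\delta\|\le n^{-1/9}$. Then $\mathcal E=o_p(n^{-1/2})$ uniformly. If $\|(v+\xi)_{\mathcal A}\|\le n^{-1/2}$, then $v_{\mathcal A}=O_p(n^{-1/2})$, and (A.6) gives $u_\perp^\top v=o_p(n^{-1/2})$. Therefore, uniformly on this region,
$$\|(v+\xi)_{\mathcal A}\|\ge\min\big\{n^{-1/2},\ |u_\perp^\top\xi|-o_p(n^{-1/2})\big\}.$$
Since $\sqrt n\,u_\perp^\top\xi$ has a nondegenerate normal limit, (A.7) holds here.

(ii) Suppose $n^{-1/9}\le\|\delta\|\le2\sigma$. Then $\|v_{\mathcal A}\|\ge k_1n^{-4/9}$, which dominates $\xi$ and the random part of $\mathcal E$. The deterministic part is at most $2\sigma\tau\|\delta\|^4\le\|v_{\mathcal A}\|/100$. So (A.7) holds here.

(iii) Suppose $\|\delta\|\ge2\sigma$ and $\delta\notin B^*$. Then $\|v\|\ge r_0/2$ and $\|\mathcal E\|\le r_0/200+o_p(1)$, while $\xi$ and $q$ tend to zero. So (A.7) holds here as well.

*Step 4: every run reaches $B^*$.* Put
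$$\Phi_n(b)=\Phi(\delta)-\xi^\top\delta+\eta^{-1}\mathcal P(b).$$
The eigenvalues of $\tilde H$ lie in $[R/2,2R]$. On the event (A.7), the second relation in (1) and Taylor's formula give, for $\delta\in B\setminus B^*$,
$$\Phi_n(b^+)-\Phi_n(b)\le\mathcal E^\top z-\tfrac12z^\top\tilde Hz+\frac R{16}\|z\|^2\le-\frac R8\|z\|^2\le-\frac{k_2^2}{32Rn}.$$
Since $0\le\mathcal P\le p(a+1)\lambda_n^2/2$, the difference $\Phi_n-\Phi$ tends to zero uniformly on $B$.

A step from $\mathcal K$ stays in $B$, and the decrease of $\Phi_n$ then keeps it in $\mathcal K$. By induction, a run started in $B_0$ has $\delta\in\mathcal K$ until it enters $B^*$. As $\Phi_n$ is bounded below on $B$, this takes $O_p(n)$ steps, uniformly over runs.

*Step 5: behavior in $B^*$.* On $B^*$, Theorem 3 gives
$$\|\eta^{-1}\psi(b)+M(b-\beta^*)\|\le\tau\|b-\beta^*\|.$$
We also have $\|\tilde H^{-1}-R^{-1}I\|\le4\tau/R^2$ and $\|I-M/R\|\le1-1/(2R)$. So $L=b+\tilde H^{-1}\tilde\psi$ satisfies
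$$\|L-\beta^*\|\le\Big(1-\frac1{2R}+\frac{3\tau}R\Big)\|b-\beta^*\|+O_p(n^{-1/2}).$$
Apply Lemma 3 with $\beta^\circ=\beta^*$. The factor $(l_2/l_1)^{1/2}$ is at most $1+3\tau/R$, and $\tau\le1/24$. Hence, uniformly on $B^*$,
$$\|b^+-\beta^*\|\le\Big(1-\frac1{4R}\Big)\|b-\beta^*\|+O_p(n^{-1/2}). \tag{A.8}$$

Thus, with probability tending to one, no run leaves $B^*$. After $O(\log n)$ further steps, both $b$ and $L$ remain within $O_p(n^{-1/2})=o_p(\lambda_n)$ of $\beta^*$. Lemma 3 then shows that the iterates have the support of $\beta^*$. This proves part 1.

Part 2 follows by applying part 1 to constant runs. For part 3, Theorem 3 supplies an initial estimator. The statement about fixed iterates was established in the proof of Theorem 2 without the threshold condition. Under working independence, $\mu\Gamma(1)\le w(c_0)<1$, so Theorem 2 applies. ∎
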